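# Positivity Thresholds for Identification and Estimation in Graphical Models of Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability in a graphical model of missing data is usually treated as a property of the graph, and the lower bound $\sigma$ on the propensity scores as a regularity condition. We show that the value of $\sigma$ can decide identifiability. Leaving the complete data distribution unrestricted and confining propensity scores to $(\sigma,1)$, we construct graphs in which that distribution is identified if and only if $\sigma\ge\sigma^*$. The thresholds $\sigma^*$ are explicit and dense in $(0,1)$. We then study estimation with propensity scores bounded away from both zero and one. For every graph in which each indicator has a parent among the data variables, we characterize the worst-case rate for bounded means and attain it by inverse probability weighting. On each of our graphs, changing only the positivity bounds moves this rate from $n^{-1/2}$, through arbitrarily small powers of $n$, to order $1/\log n$ at the threshold. The lower bounds hold even when the missingness mechanism is known to be one of two candidates.

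*Keywords:* Missing not at random, missing data DAGs, selection bias, inverse probability weighting, minimax rates.

## 1 Introduction

When data are missing not at random, inference requires assumptions about why they are missing. Missing data directed acyclic graphs (mDAGs) express such assumptions by listing the direct causes of each missingness indicator (Mohan et al., 2013). The basic question is whether the distribution of the complete data, called the target law, is determined by the distribution of the observed data.

Existing answers are read from the graph. Bhattacharya et al. (2019) identify the target law by partially ordered interventions on the indicators. Nabi et al. (2020) show that the joint law of the data and the indicators is identified exactly when there is no self-censoring edge $X_k\to R_k$ and no colluder $X_j\to R_k\leftarrow R_j$. Known obstructions for the target law include the criss-cross structure and its extensions (Nabi and Bhattacharya, 2023; Karvanen, 2026).

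Our starting point is the work of Guo and Nabi (2026). They leave the target law unrestricted and assume that all propensity scores exceed a fixed $\sigma>0$. Their algorithm follows selection bias along trees of interventions, and their root-$n$ weighting estimators follow the same trees. They ask for a procedure that is both sound and complete.

The size of $\sigma$ plays no part in these identification arguments. Structural zeros are known to change what is identified (Tikka and Karvanen, 2025), and less missingness narrows the bounds on a non-identified quantity (Horowitz and Manski, 2000). We are not aware of an earlier example in which raising one positive bound to another turns an unrestricted target law from non-identified to point identified.

Our main result is that this happens, at a dense set of thresholds. Selection bias can travel around a loop and return to the propensity score at which it began. The graph determines whether the loop exists, while the positivity bounds determine its gain. For an explicit family of graphs we compute the gain and prove that the target law is identified exactly when it is at most one. Consequently, no two values of $\sigma$ give the same class of identified graphs. A procedure that reads only the graph can be both sound and complete for at most one value of $\sigma$.

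The gain also governs estimation. We first reduce the worst-case estimation problem in a general mDAG to an extremal problem that does not involve the state spaces. We then show that, on our graphs, the optimal exponent vanishes linearly as the gain approaches one, and that the optimal rate at gain one is $1/\log n$. Familiar causes of slow rates, such as propensity scores near zero (Khan and Tamer, 2010) or very large nuisance classes (Robins and Ritov, 1997), are absent. The logarithmic rate occurs with all propensity scores in $[1/4,3/4]$ and only two candidate mechanisms.

Section 2 fixes notation and Section 3 presents the components of the loop. Sections 4 and 5 treat identification and estimation. Section 6 discusses limitations, and the appendix contains the proofs.

## 2 Problem Setup and Notation

Let $X=(X_1,\dots,X_K)$ take values in a product of standard Borel spaces, and let $R_k=1$ when $X_k$ is observed. A *pattern* is the set $M=\{k:R_k=0\}$, so one record consists of $M$ and $X_{-M}$. The target law $p(X)$ is arbitrary. The missingness mechanism factorizes according to an mDAG $\mathcal G$:

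$$p(R\mid X)=\prod_k p(R_k\mid X_{P_k},R_{Q_k}).$$

Here $P_k$ indexes the data parents of $R_k$ and $Q_k$ its indicator parents. We assume throughout that every $P_k$ is nonempty.

Let $I\subset(0,1)$ be an interval with endpoints $0<\sigma<\bar\sigma\le1$, and write

$$\ell=\bar\sigma-\sigma,\qquad \rho=\bar\sigma/\sigma,\qquad \tau=(\sigma+\bar\sigma)/2 .$$

The model $(\mathcal G,I)$ requires every propensity score $p(R_k=1\mid X_{P_k},R_{Q_k})$ to take its values in $I$. The choice $I=(\sigma,1)$ is the positivity condition of Guo and Nabi (2026), together with the requirement that every pattern be possible.

The target law is *identified* in $(\mathcal G,I)$ if, on any state spaces, two laws in the model with the same observed data law have the same target law.

Positive constants $c,C$ depend only on $\mathcal G$ and $I$ and may change from line to line.

## 3 Building Blocks for Feedback of Selection Bias

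### 3.1 Balance equations

A *table* $\theta$ has one block for each $k$, containing a propensity in $I$ for each value of $R_{Q_k}$. It assigns a probability $\theta(M)$ to each pattern. A mechanism $\pi$ is a table-valued function of $x$ whose $k$th block depends only on $x_{P_k}$. With $\alpha_M(\theta)=\theta(M)/\theta(\emptyset)$ and the complete-case measure $q(dx)=p(dx,R=1)$,

$$p(dx,M)=\alpha_M(\pi(x))\,q(dx).\tag{1}$$

To compare two mechanisms, consider pairs of tables $z=(\theta,\theta')$. Primes mark quantities computed from $\theta'$. Block $k$ is *visible* in $M$ if $P_k\cap M=\emptyset$, and *hidden* otherwise. Let $\mathcal Z_M$ be the $\sigma$-field generated by the visible blocks of $z$. For a probability law $\mu$ on pairs, define

$$\delta_M=\alpha_M-\alpha_M',\qquad \Delta=\Big|\frac1{\theta(\emptyset)}-\frac1{\theta'(\emptyset)}\Big|,\qquad \chi(\mu)^2=\sum_M E_\mu\big[E_\mu(\delta_M\mid\mathcal Z_M)^2\big].$$

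Suppose that two laws, with mechanisms $\pi$ and $\pi'$, have the same observed data law. They share $q$. Let $\mu$ be the law of $(\pi(X),\pi'(X))$ under the normalized $q$. By (1),

$$\chi(\mu)=0,\quad\text{and the target laws agree if and only if }\Delta=0\ \ \mu\text{-a.s.}\tag{2}$$

### 3.2 Attenuation, reweighting and masking

The loop is assembled from three elementary operations.

**Example 1 (Attenuation).** Let $y,y'\in I$ be two propensities, and let $u$ be the increase in the log odds of being missing from $y$ to $y'$. Then

$$\log(y'/y)=-hu,\qquad 1-\bar\sigma\le h\le 1-\sigma-c_0\ell\min(|u|,1),\tag{3}$$

for a constant $c_0\in(0,1/2]$. Indeed, $h$ is the average probability of being missing along the segment joining the two log odds. On half of this segment, the log odds are at least $|u|/2$ below $\operatorname{logit}(1-\sigma)$.

**Example 2 (Reweighting).** Let $L$ be a random variable confined to an interval of length $\lambda$, and let $U,\tilde U$ take values in $[\sigma,\bar\sigma]$. Then

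$$\left|\log\frac{E(Ue^L)}{E(U)}-\log\frac{E(\tilde Ue^L)}{E(\tilde U)}\right|\le\min\Big\{\frac{\ell\lambda}{\sigma+\bar\sigma},\ 2\log\rho\Big\}.\tag{4}$$

The second bound is immediate. The first is a form of the contraction inequality of Birkhoff (1957). To verify it, write the difference as the integral over $t\in[0,1]$ of the difference between the means of $L$ under the weights $Ue^{tL}$ and $\tilde Ue^{tL}$. The odds of any event differ by a factor of at most $\rho^2$ under these two laws. Their total variation distance is therefore at most $(\rho-1)/(\rho+1)=\ell/(\sigma+\bar\sigma)$.

**Example 3 (Masking).** Consider a path of indicators $r_0\to\cdots\to r_j$, with $j\ge1$, and independent fair signs $\xi_1,\dots,\xi_j$. For small $\beta$, give $r_0$ and $r_s$, $s\ge1$, the respective propensities

$$\tau+(2/\ell)^j\beta\,\xi_1\cdots\xi_j,\qquad \tau+(\ell/2)\,\xi_s\,(\tau-1+r_{s-1}).\tag{5}$$

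After averaging over the signs, the indicators are independent with propensities $\tau,\dots,\tau,\tau+\beta$. To see this, expand the product of the conditional probabilities. Only the term with no perturbation and the term with every perturbation survive, and $(2r-1)(\tau-1+r)$ is the Bernoulli$(\tau)$ mass function. Thus, when the signs are hidden, a change in the first propensity acts as a change in the last.

## 4 Identification Threshold

Fix integers $m,d\ge2$. The graph $\mathcal G_{m,d}$ has a root $a$, a set $\mathcal C$ of core indices, and a set of masks.

The core consists of a hub $b$, two gates $e_1,e_2$, and $m$ arms $c_{i,1},\dots,c_{i,d}$. We call $c_i=c_{i,d}$ the tip of arm $i$.

The masks are $t_\emptyset$ and one index $t_F$ for each rule $F$ in Table 1. A rule has a predecessor $F^-$ and a set $\mathcal H_F$ of blocks that it hides. Rules in the last two rows are called *total*. Table 2 gives all edges into the indicators.

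*Table 1: Rules.*

| $F$ | $F^-$ | $\mathcal H_F$ |
|---|---|---|
| $\{b\}$ | $\emptyset$ | $\{b,e_1,c_{1,1},\dots,c_{m,1}\}$ |
| $\{b,c_i\}$ | $\{b\}$ | $(\mathcal C\cup\{a\})\setminus\{c_i\}$ |
| $\{b,k\}$, with $k\in\mathcal C$ neither $b$ nor a tip | $\{b\}$ | $\mathcal C\cup\{a\}$ |
| $\{b,c_i,c_j\}$, $i<j$ | $\{b,c_i\}$ | $\mathcal C\cup\{a\}$ |

*Table 2: The mDAG $\mathcal G_{m,d}$.*

| $k$ | Indicator parents $Q_k$ | Data parents $P_k$ |
|---|---|---|
| $a$ | none | $\{t_F:k\in\mathcal H_F\}$ |
| $c_{i,s}$ | $a$, and $c_{i,s-1}$ if $s\ge2$ | $\{t_F:k\in\mathcal H_F\}$ |
| $b$ | $a,c_1,\dots,c_m$ | $\{t_F:k\in\mathcal H_F\}$ |
| $e_1,e_2$ | $c_1,\dots,c_m$ | $\{t_F:k\in\mathcal H_F\}$ |
| $t_\emptyset$ | $a$ and all of $\mathcal C$ | $\{a\}$ |
| $t_F$, $F\ne\emptyset$ | $t_{F^-}$ | $F\setminus F^-$ |

There are $2md+8+\binom m2$ data variables. The graph has no self-censoring edge and no criss-cross. Its only colluder is $X_a\to R_{t_\emptyset}\leftarrow R_a$.

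The loop operates among records with $R_a=0$. An error in the log odds of a tip forces errors back along its arm, losing a factor of at least $\ell$ at each of the $d$ nodes. When the hub is missing, a mask hides the first node of each arm, and these errors become unobserved variation in selection. Reweighting by the gate $e_1$ turns this variation into new errors at the tips, as in (4). The $m$ arms add, which suggests the *gain*

$$g=\frac{m(\bar\sigma-\sigma)^{d+1}}{\bar\sigma+\sigma}.$$

The gate $e_2$ matters only for estimation rates.

**Theorem 1 (Exact identification threshold).** *The target law is identified in $(\mathcal G_{m,d},I)$ if and only if $g\le1$. If $g>1$, identification fails already on finite state spaces with strictly positive target laws.*

**Corollary 2 (Dependence on the positivity constant).** *For $I=(\sigma,1)$, the target law of $\mathcal G_{m,d}$ is identified if and only if $\sigma\ge\sigma^*$, where $\sigma^*$ is the unique root in $(0,1)$ of*

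$$m(1-\sigma)^{d+1}=1+\sigma .$$

*These roots are dense in $(0,1)$. Hence, for any $0<\sigma_1<\sigma_2<1$, some mDAG has a target law that is identified under the bound $\sigma_2$ and not under $\sigma_1$.*

**Example 4 (Two thresholds).** The graph $\mathcal G_{2,2}$ has 17 variables and $\sigma^*\approx0.165$. For $\mathcal G_{12,2}$ the threshold is exactly $1/2$. Its target law is identified if every variable is always more likely to be observed than missing, and no smaller bound suffices.

## 5 Estimation Procedure

In this section $I=[\sigma,\bar\sigma]$ with $\bar\sigma<1$. We observe $n$ independent records, with empirical mean $P_n$, and estimate $\vartheta=E_pf(X)$ for a known $f$ with $|f|\le1$. Define the modulus

$$\omega(\varepsilon)=\sup\{E_\mu\Delta:\ \chi(\mu)\le\varepsilon\},\qquad 0<\varepsilon\le1 .$$

It depends on $\mathcal G$ and $I$ alone.

### 5.1 A weighting estimator for any mDAG

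Appendix A.4 shows that there are continuous $\mathcal Z_M$-measurable functions $\phi_M$, bounded by $C$, that change sign when $\theta$ and $\theta'$ are exchanged and satisfy

$$\sum_M(2\phi_M\delta_M-\phi_M^2)\ \ge\ \frac{\varepsilon^2}{\omega(\varepsilon)}\Delta-2\varepsilon^2\quad\text{for every pair }z.\tag{6}$$

For mechanisms $\pi,\pi'$, evaluate these functions at $z=(\pi(X),\pi'(X))$ and set

$$\Psi_{\pi,\pi'}=\sum_M\phi_M\Big\{\mathbb I(\text{pattern}=M)-\mathbb I(R=1)\frac{\alpha_M+\alpha_M'}2\Big\}.$$

This is a function of the observed record, and $\Psi_{\pi',\pi}=-\Psi_{\pi,\pi'}$. Given a finite set $\Pi_N$ of $N$ mechanisms in the model, let

$$\hat\pi\in\arg\max_{\pi\in\Pi_N}\ \min_{\pi'\in\Pi_N}P_n\Psi_{\pi,\pi'},\qquad \hat\vartheta=P_n\frac{\mathbb I(R=1)f(X)}{\hat\pi(R=1\mid X)}.$$

The use of a modulus follows Donoho and Liu (1991), and its dualization follows Polyanskiy and Wu (2019). Selection by antisymmetric pairwise tests is borrowed from Baraud et al. (2017).

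**Theorem 3 (The modulus determines the rate).** *Let $\mathcal G$ be any mDAG with all $P_k$ nonempty, and let $I=[\sigma,\bar\sigma]\subset(0,1)$.*

*(a) The target law is identified if and only if $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

*(b) Suppose that $\log(2N)\le n\varepsilon^2$ and that the true mechanism is within $\varepsilon^2$ of $\Pi_N$ in supremum norm. Then $E|\hat\vartheta-\vartheta|\le C\omega(\varepsilon)$ for every target law.*

*(c) There are state spaces, two mechanisms and a function $f$, none depending on $n$, such that every estimator $\tilde\vartheta$ has $\sup E|\tilde\vartheta-\vartheta|\ge c\,\omega(n^{-1/2})$. The supremum is over the two mechanisms and all target laws.*

Thus $\omega(n^{-1/2})$ is the worst-case minimax rate for a fixed finite class of mechanisms. For a family that is uniformly Lipschitz in a bounded Euclidean parameter, part (b) applies with $\varepsilon$ of order $\sqrt{\log n/n}$.

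### 5.2 Rates up to the threshold

**Theorem 4 (From root-$n$ to logarithmic rates).** *Consider $\mathcal G_{m,d}$ with $I=[\sigma,\bar\sigma]\subset(0,1)$, and let $\varepsilon\le1/2$.*

*(a) If $g\rho^4<1$, then $c\varepsilon\le\omega(\varepsilon)\le C\varepsilon$.*

*(b) If $g<1$, then $c(1-g)\,\varepsilon^{C(1-g)}\le\omega(\varepsilon)\le C\varepsilon^{c(1-g)}$. The constants are uniform over compact subsets of $\{0<\sigma<\bar\sigma<1\}$.*

*(c) If $g=1$, then $c/\log(1/\varepsilon)\le\omega(\varepsilon)\le C/\log(1/\varepsilon)$.*

**Example 5 (Four regimes on one graph).** Take $\mathcal G_{8,2}$ and $I=[\sigma,1-\sigma]$, so that $g=8(1-2\sigma)^3$.

| Positivity constant | Worst-case minimax rate |
|---|---|
| $0.4\le\sigma<1/2$ | $n^{-1/2}$ |
| $\sigma$ slightly above $1/4$ | polynomial, with exponent of order $\sigma-1/4$ |
| $\sigma=1/4$ | $1/\log n$ |
| $\sigma<1/4$ | not identified |

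## 6 Discussion

A positivity bound can be an identifying assumption. A graph that is correctly declared non-identified when all positive mechanisms are allowed may be identified, and estimable at the root-$n$ rate, under the bounds that an analyst is prepared to assume. A procedure that is complete for every $\sigma$ must therefore take $\sigma$ as an input. Whether a graph is identified for all $\sigma$ simultaneously remains a question about the graph alone.

Our graphs were designed so that the gain can be computed. We do not know how often thresholds occur in graphs drawn from applications, or how to compute the threshold of an arbitrary graph. The rates are worst-case statements: the least favorable target laws change with $n$ and have strongly dependent coordinates. The estimator of Section 5.1 establishes what is statistically possible, and we make no claim about its computational cost. It is also open whether an identified model $(\mathcal G,I)$ can have a modulus that decays more slowly than $1/\log(1/\varepsilon)$.

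## Appendix A: Proofs

Sections A.1 and A.2 prove matching upper and lower bounds on the feedback in $\mathcal G_{m,d}$. Sections A.3 to A.5 prove the theorems.

For a table $\theta$ on $\mathcal G_{m,d}$, let $\theta_a$ be the propensity of $a$, and put $o=(1-\theta_a)/\theta_a$ and $D=\theta(\emptyset)/\theta_a$. For $S\subseteq\mathcal C$, define

$$A_S=o\cdot\theta(M\cap\mathcal C=S\mid R_a=0),\qquad H=o\cdot\theta(\text{all arm variables are observed}\mid R_a=0).$$

Then $1/\theta(\emptyset)=(1+o)/D$. If $a\in M$ and $M\cap\mathcal C=S$, then

$$D\alpha_M=A_S\times(\text{product of the conditional probabilities of the mask indicators}).\tag{7}$$

Put $S_0=\emptyset$ and $S_i=\{c_i\}$. Let $U_i$ and $V_i$ be the propensities of $e_1$ and $e_2$ when the set of missing tips is $S_i$. Let $o_0=1$, and let $o_i$ be the odds that $c_i$ is missing when $a$ is missing and $c_{i,d-1}$ is observed. The hub has no child in the core, so

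$$A_{S_i}+A_{S_i\cup\{b\}}=Ho_iU_iV_i,\qquad 0\le i\le m.\tag{8}$$

For a pair of tables, write $L=\log(H'/H)$, $w_i=\log(o_i'/o_i)$ and $W=\max_i|w_i|$.

### A.1 The feedback inequality

Given $\mu$, write $Y\approx\tilde Y$ if $\|Y-\tilde Y\|_{L^2(\mu)}\le C\chi(\mu)$, and $Y\lessapprox\tilde Y$ if $(Y-\tilde Y)_+\approx0$. We use this notation in two cases.

- If $\bar\sigma<1$, all quantities below range over compact sets on which the operations applied to them are Lipschitz. These operations, and conditional expectations, preserve $\approx$.
- If $\chi(\mu)=0$, the relations are almost sure identities and inequalities. We then need only that the quantities we divide by are positive.

Let $T(x)=gx\{1-c_0\min(x,1)\}$ for $x\ge0$. This function is increasing and $g$-Lipschitz.

**Lemma 5.** *Suppose that $\bar\sigma<1$ or $\chi(\mu)=0$. There are a law $\nu$ equivalent to $\mu$, with density between $c$ and $C$ if $\bar\sigma<1$, random variables $Y_i$ and $\sigma$-fields $\mathcal F_i$ such that, for $1\le i\le m$ and uniformly in $t\ge0$,*

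$$\Delta\lessapprox CW,\tag{9}$$

$$|Y_i|\le2\log\rho,\qquad |Y_i|\lessapprox\frac1m\sum_{j=1}^mT(|w_j|),\tag{10}$$

$$(|w_i|-t)_+\lessapprox\rho^4E_\nu\{(|Y_i|-t)_+\mid\mathcal F_i\}.\tag{11}$$

**Proof.** *Step 1: records with $R_a=1$.* This step is the odds ratio argument of Nabi et al. (2020). For $M\not\ni a$, let

$$\iota_M=\sum_{\tilde M\subseteq M}(-1)^{|M\setminus\tilde M|}\log(\alpha'_{\tilde M}/\alpha_{\tilde M}).$$

Block $k$ cancels from this sum unless $M\subseteq\{k\}\cup Q_k$. In that case it is visible in $M$, since $P_k\cap(\{k\}\cup Q_k)\subseteq\{a\}$. So $\iota_M$ is $\mathcal Z_M$-measurable.

If $\alpha_{\tilde M}\approx\alpha'_{\tilde M}$ for all proper subsets of $M$, then $\delta_M\approx\alpha_M(1-e^{\iota_M})$. Conditioning on $\mathcal Z_M$ gives $\iota_M\approx0$. By induction, $\alpha_M\approx\alpha_M'$ whenever $a\notin M$.

These ratios determine the law of the other indicators given $R_a=1$. Hence $D\approx D'$. The blocks of $e_1$, $e_2$ and $t_F$, $F\neq\emptyset$, do not involve $R_a$, so they also agree up to $\approx$.

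*Step 2: removing the masks.* Fix $S\subseteq\mathcal C$. Consider the patterns $M$ such that $a\in M$, $M\cap\mathcal C=S$, and every $t_F$ with $F\not\subseteq S$ is observed. Let $y_F(r)$ be the propensity of $t_F$ when its indicator parent equals $r$.

If $b\notin S$, there are two such patterns, differing in $r_{t_\emptyset}$. Sum (7) over them with the visible weight $1/y_{\{b\}}(r_{t_\emptyset})$. This expresses a weighted sum of the $\alpha_M$ as $A_S$ times a positive factor on which the two tables agree, by Step 1. The root and all core blocks are visible in both patterns. Conditioning on those blocks gives

$$A_S\approx A_S'\qquad(b\notin S).\tag{12}$$

If $S=S_i\cup\{b\}$ with $0\le i\le m$, use the weight

$$\prod_{F\text{ total}}y_F(1)\Big/\prod_{F\not\subseteq S}y_F(r_{t_{F^-}}).$$

No total rule is contained in $S$. A rule with $F^-\not\subseteq S$ is total and has $r_{t_{F^-}}=1$, so its factors cancel. Every remaining rule has its data parent outside $S$, so the weight is visible. The factors of the masks with $F\subseteq S$ sum to one. The weighted sum of the $\alpha_M$ is thus $BA_S$, where $B=D^{-1}\prod_{F\text{ total}}y_F(1)$ does not depend on $i$.

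Let $\mathcal F_0$ be generated by the blocks $a$, $e_2$ and $c_{j,s}$ with $s\ge2$. For $i\ge1$, let $\mathcal F_i\subseteq\mathcal F_0$ be generated by block $c_i$. By Table 1, $\mathcal F_i\subseteq\mathcal Z_M$ for each pattern in the sum. By Step 1, the weights and $B$ agree in the two tables, so $E_\mu\{B(A_S-A_S')\mid\mathcal F_i\}\approx0$.

Add (12) for $S_i$, apply (8), and set $d\nu\propto BH\,d\mu$. We obtain

$$E_\nu\{U_iV_i(e^{L+w_i}-1)\mid\mathcal F_i\}\approx0,\qquad0\le i\le m.\tag{13}$$

*Step 3: along an arm.* Fix an arm $i$ and take $R_a=0$. At its $s$th node, let $u_s(r)$ and $\gamma_s(r)$ be the changes from $\theta$ to $\theta'$ in the log odds of being missing and in the log propensity, when the preceding indicator is $r$. We omit the argument if $r=1$ or $s=1$. Thus $u_d=w_i$.

For $s<d$, apply (12) to the four subsets of $\{c_{i,s},c_{i,s+1}\}$. Their cross ratio and the ratio $A_{\{c_{i,s}\}}/A_\emptyset$ give, respectively,

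$$u_{s+1}(0)\approx u_{s+1}(1),\qquad u_s\approx\gamma_{s+1}(1)-\gamma_{s+1}(0).$$

By (3), $|u_s|\lessapprox\ell|u_{s+1}|\{1-c_0\min(|u_{s+1}|,1)\}$. In particular, $|\gamma_s|\le|u_s|\lessapprox|w_i|$. The $\mathcal F_0$-measurable variable $\tilde u_i=\gamma_2(1)-\gamma_2(0)$ satisfies

$$|\tilde u_i|\lessapprox\ell^{d-1}T(|w_i|)/g,\qquad \gamma_1\approx-h_i\tilde u_i,\qquad h_i\in[1-\bar\sigma,1-\sigma].\tag{14}$$

*Step 4: closing the loop.* The variable $L$ is $\log(o'/o)$ plus the sum of all $\gamma_s$ over all arms. Every term is $\mathcal F_0$-measurable except the terms $\gamma_1$. Replacing these by $-h_i\tilde u_i$ gives $L^*\approx L$. Conditionally on $\mathcal F_0$, the variable $L^*$ lies in an interval of length $\lambda=\ell\sum_i|\tilde u_i|$. Define

$$\Lambda_i=\log\frac{E_\nu(U_ie^{L^*}\mid\mathcal F_0)}{E_\nu(U_i\mid\mathcal F_0)},\qquad Y_i=\Lambda_i-\Lambda_0 .$$

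Now (4) and (14) give (10).

All $V_i$ are $\mathcal F_0$-measurable, so (13) with $i=0$ gives $\Lambda_0\approx0$. Since $|L^*-\Lambda_0|\le\lambda$, we get $|\log(o'/o)|\lessapprox CW$. Together with $D\approx D'$, this proves (9).

For $i\ge1$, let $E_i$ denote conditional expectation given $\mathcal F_i$ under the law proportional to $U_iV_i\,d\nu$. Conditioning first on $\mathcal F_0$ in (13) yields $e^{-w_i}\approx E_ie^{Y_i}$. By Jensen's inequality, $e^{|w_i|}\lessapprox E_ie^{|Y_i|}$. Hence

$$(|w_i|-t)_+\le(e^{|w_i|}-e^t)_+\lessapprox E_i(e^{|Y_i|}-e^t)_+\le\rho^2E_i(|Y_i|-t)_+ .$$

The weights $U_iV_i$ lie in $[\sigma^2,\bar\sigma^2]$, so passing from $E_i$ to $E_\nu(\cdot\mid\mathcal F_i)$ costs a factor of at most $\rho^2$. This proves (11). ∎

### A.2 Attaining the gain

Write $\bar w=m^{-1}\sum_iw_i$.

**Lemma 6.** *Let $I=[\sigma,\bar\sigma]\subset(0,1)$. There are constants $x_*,C_1>0$ and a function $\Gamma$ on $(0,x_*]^m$, satisfying*

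$$|\Gamma(w)-g\bar w|\le C_1\max_iw_i^2,$$

*with the following property. Let $(w,V)$ be a finitely supported random element of $(0,x_*]^m\times I^m$, and let $\mathcal B_i$ be the event*

$$E\{V_i\Gamma(w)\mid w_i\}<w_i\,E(V_i\mid w_i).$$

*Then some $\mu$ satisfies $\chi(\mu)^2\le C\sum_i\Pr(\mathcal B_i)$ and $E_\mu\Delta\ge cE\bar w$.*

**Proof.** Draw a fair bit $\eta$, a fair sign $\zeta$, and a fair sign $\xi_F$ for each rule, independently of each other and of $(w,V)$. Denote the joint law by $\nu_0$. We define a pair of tables from these variables. Entries not mentioned equal $\tau$ in both tables.

*Arms.* Take $R_a=0$. Under $\theta$, the first node of arm $i$ has propensity $\sigma+w_i$ if $\eta=1$ and $\bar\sigma-w_i$ if $\eta=0$. Each later node has propensity $\sigma+w_i$ if its predecessor is missing and $\bar\sigma-w_i$ otherwise. The probability $p_i(\eta)$ that the tip is missing then satisfies

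$$p_i(1)-p_i(0)=(\ell-2w_i)^d .$$

Define the law of the arm under $\theta'$ by multiplying its law under $\theta$ by

$$e^{w_i\mathbb I(\text{tip missing})}/Z_i(\eta),\qquad Z_i(\eta)=1+p_i(\eta)(e^{w_i}-1).$$

This is again a Markov chain, and only its initial probability depends on $\eta$. Each log odds changes by at most $w_i$, and that of the tip by exactly $w_i$. All propensities therefore remain in $I$. Put $Z=\prod_iZ_i$.

*Root and hub.* Let $U_0=\bar\sigma-\ell\eta$ and $U^*=\sigma+\ell\eta$. Both have mean $\tau$ under the average $E_\eta$ over $\eta$. Set $o'=oe^v$, so that $e^L=e^v/Z(\eta)$, and choose $v=v(w)$ such that

$$E_\eta(U_0e^L)=\tau.\tag{15}$$

Then $v$ lies between $\log Z(0)$ and $\log Z(1)$, so $c\bar w\le v\le m\bar w$. Under $\theta'$ and with $R_a=0$, give the hub the propensity $\tau\exp(-L-\sum_{i:\,c_i\text{ missing}}w_i)$. The gates will be the same in both tables, so $A_S=A_S'$ whenever $b\notin S$.

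*Gates.* Define

$$\Gamma(w)=1-\frac{E_\eta(U^*e^L)}{\tau}=\frac{\ell\,\{1/Z(0)-1/Z(1)\}}{\bar\sigma/Z(0)+\sigma/Z(1)}=g\bar w+O(\max_iw_i^2).$$

Give $e_2$ the entries $V_1,\dots,V_m$. Give $e_1$ the entries $U_0$ and $U_i=(1-s_i)U_0+s_iU^*$. Here $s_i=0$ on $\mathcal B_i$, and elsewhere

$$s_i=(1-e^{-w_i})\frac{E(V_i\mid w_i)}{E\{V_i\Gamma(w)\mid w_i\}}\in[0,1].$$

Since $E_\eta(U_ie^L)=\tau(1-s_i\Gamma)$, we have

$$E_{\nu_0}\{U_iV_i(1-e^{L+w_i})\mid w_i\}=0\quad\text{outside }\mathcal B_i.\tag{16}$$

*Masks.* In both tables, give each $t_F$ with $F\ne\emptyset$ the second propensity in (5), with sign $\xi_F$.

To each $S\ni b$ assign a rule $F\subseteq S$. Take $F=S$ if $S$ is $\{b\}$ or $\{b,c_i\}$. Otherwise take a total rule, one of which is always contained in $S$. When $R_a=0$ and the core pattern is $S$, give $t_\emptyset$ the first propensity in (5) for the path from $t_\emptyset$ to $t_F$. Use perturbations $\beta$ under $\theta$ and $\beta'$ under $\theta'$, determined by

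$$(\tau+\beta)A_S=(\tau+\beta')A_S'=\tau(A_S+A_S')/2.\tag{17}$$

The entries for $a$, $b$ and $t_\emptyset$ are within $Cx_*$ of $\tau$. They lie in the interior of $I$ for small $x_*$.

*The law $\mu$.* Reweight $\nu_0$ in proportion to $D/H$, which lies between $c$ and $C$. Then exchange the two tables if $\zeta=-1$. Let $\mu$ be the law of the resulting pair. In what follows, $A_S$, $A_S'$, $H$, $L$ and $o_i$ refer to the tables before the exchange. Since $D=D'$, we have $\Delta=|o-o'|/D\ge c\bar w$.

To bound $\chi(\mu)$, it suffices to bound the conditional mean of $D\delta_M/H$ given $\mathcal Z_M$ under $\nu_0$. If $a\notin M$ or $b\notin M$, then $\delta_M=0$. Otherwise, let $S=M\cap\mathcal C$ and let $F$ be its assigned rule.

Every block on the path from $t_\emptyset$ to $t_F$ is hidden, so we may first average over the signs on this path. By (7), (17) and Example 3, the result is

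$$\mathbb I(t_F\in M)\,G_M\,\zeta\,(A_S-A_S')/H,\tag{18}$$

where $G_M\in[0,1]$ depends only on the signs $\xi$ off the path. Condition on those signs, and suppose that $t_F\in M$. There are three cases.

- If $F$ is total, the root and core are hidden. Averaging over $\zeta$ gives zero.
- If $F=\{b\}$, the visible root and core blocks are functions of $(\zeta,w,V)$. By (8), $(A_S-A_S')/H=U_0V_0(1-e^L)$. Averaging over $\eta$ gives zero by (15).
- If $F=\{b,c_i\}$, only $c_i$ can be visible among the root and core blocks, and it is a function of $(\zeta,w_i)$. Here $(A_S-A_S')/H=o_iU_iV_i(1-e^{L+w_i})$, and $o_i$ is a function of $w_i$. By (16), the conditional mean given $(\zeta,w_i)$ vanishes outside $\mathcal B_i$. It is bounded on $\mathcal B_i$.

In each case we have conditioned on a $\sigma$-field containing $\mathcal Z_M$. The bound on $\chi(\mu)$ follows. ∎

### A.3 Proofs of Theorem 1 and Corollary 2

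Let $g\le1$ and $\chi(\mu)=0$. Taking $t=\operatorname{ess\,sup}|Y_i|$ in (11) shows that $|w_i|\le\operatorname{ess\,sup}|Y_i|$. By (10), $x=\operatorname{ess\,sup}W$ is finite and satisfies $x\le T(x)$. As $T(x)<x$ for $x>0$, we have $W=0$. Identification follows from (9) and (2).

Let $g>1$. Shrinking $I$ slightly, we may assume that it is compact in $(0,1)$. In Lemma 6, take all $V_i=\tau$ and all $w_i$ equal to a small constant $x$. Then $\Gamma\ge gx-C_1x^2\ge x$, so every $\mathcal B_i$ is empty. It remains to realize the pair of tables on finite state spaces.

Work under the reweighted law from that proof, and define the data variables as follows.

- For total rules $F$, let the $X_{t_F}$ be signs, uniform subject to having product $\zeta$.
- For the other $m+1$ rules, let the $X_{t_F}$ be bits, uniform subject to having parity $\eta$.
- For $k\in\mathcal C$, let $X_k$ list the $\xi_F$ with $F\setminus F^-=\{k\}$.
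- Let $X_{t_\emptyset}$ be an independent fair bit, and let $X_a$ be a copy of $X_{-a}$.

Each block is a function of its data parents, and $X_{-a}$ has full support. A missing total mask conceals $\zeta$, and a missing mask of any other rule conceals $\eta$. The calculation from (18) therefore gives $E(\delta_M\mid X_{-M})=0$ for every $M$.

To obtain full support for $X$, replace $X_a$ by an independent uniform draw with a small probability $\kappa$. In both mechanisms, replace each propensity $y(x_a)$ of $t_\emptyset$ by $\{y(x_a)-\kappa\bar y\}/(1-\kappa)$, where $\bar y$ is its uniform average. The new propensity lies in $I$, and its conditional mean given $X_{-a}$ is the old value. For $M\ni a$, the ratio $\alpha_M$ is affine in this propensity. For $M\not\ni a$, we still have $\delta_M=0$. So all balance equations persist.

Let $q_0$ be the resulting law of $X$. Take target laws proportional to $q_0/\pi(R=1\mid x)$ and $q_0/\pi'(R=1\mid x)$. Their normalizing constants agree because $E\sum_M\delta_M=0$. By (1), the observed data laws coincide. The target laws are strictly positive, and they differ because $\Delta>0$. This proves Theorem 1.

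For the corollary, $g\le1$ is equivalent to $m\le(1+\sigma)/(1-\sigma)^{d+1}$. The right side increases from $1$ to $\infty$ on $(0,1)$. For large $d$, its values at $\sigma_1<\sigma_2$ exceed two and differ by more than one. An integer $m\ge2$ then lies strictly between them. ∎

### A.4 Proof of Theorem 3

*Existence of the functions in (6).* Continuous functions are dense in each $L^2$ space on a cube. Therefore

$$\chi(\mu)^2=\sup_\phi E_\mu\sum_M(2\phi_M\delta_M-\phi_M^2),$$

where each $\phi_M$ is continuous and $\mathcal Z_M$-measurable. In particular, $\chi^2$ is convex and weakly lower semicontinuous.

Mixing $\mu$ with a point mass at a pair $(\theta,\theta)$ gives

$$E_\mu\Delta\le\omega(\varepsilon)\max\{1,\chi(\mu)^2/\varepsilon^2\}.\tag{19}$$

A point mass at two tables that differ by $c\varepsilon$ in one complete-case entry gives $\omega(\varepsilon)\ge c\varepsilon$.

Put $\kappa=\varepsilon^2/\omega(\varepsilon)$. The function $E_\mu\{\sum_M(2\phi_M\delta_M-\phi_M^2)-\kappa\Delta\}$ is continuous and linear in $\mu$ on a weakly compact convex set, and continuous and concave in $\phi$. By the minimax theorem of Sion (1958), its $\sup_\phi\min_\mu$ equals its $\min_\mu\sup_\phi$. The latter is at least $-\varepsilon^2$ by (19). Hence some $\phi$ satisfies (6).

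Concavity allows us to replace $\phi(\theta,\theta')$ by $\{\phi(\theta,\theta')-\phi(\theta',\theta)\}/2$. Truncation at $\pm\max|\delta_M|$ also preserves (6), since $2\phi\delta-\phi^2=\delta^2-(\phi-\delta)^2$.

*Part (b).* Let $\pi^*\in\Pi_N$ be within $\varepsilon^2$ of the true mechanism. For $\pi'\in\Pi_N$, evaluate all functions at $(\pi^*(x),\pi'(x))$ and put $v=\int\sum_M\phi_M^2\,dq$. By (1) and (6),

$$E\Psi_{\pi^*,\pi'}\ge\frac12\int\sum_M\phi_M\delta_M\,dq-C\varepsilon^2\ge\frac v4+\frac\kappa4\int\Delta\,dq-C\varepsilon^2 .$$

Also $|\Psi_{\pi^*,\pi'}|\le C$ and $E\Psi_{\pi^*,\pi'}^2\le Cv$. Apply Bernstein's inequality and a union bound, absorbing the variance term into $v/4$. With probability at least $1-e^{-t}$,

$$P_n\Psi_{\pi^*,\pi'}\ge\frac\kappa4\int\Delta\,dq-C\varepsilon^2(1+t)\quad\text{for all }\pi'\in\Pi_N .$$

On this event, the definition of $\hat\pi$ gives $P_n\Psi_{\hat\pi,\pi^*}\ge-C\varepsilon^2(1+t)$. Antisymmetry then yields $\int\Delta(\pi^*,\hat\pi)\,dq\le C\omega(\varepsilon)(1+t)$.

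The error of $\hat\vartheta$ is at most this integral, plus $C\varepsilon^2$, plus the largest deviation of $N$ bounded empirical means from their expectations. The last term has mean at most $C\varepsilon$ by Hoeffding's inequality. Integrating over $t$ proves (b).

*Part (c).* We realize a law $\mu$ using additive secret sharing (Ito et al., 1987). Averaging $\mu$ with its image under the exchange of the tables preserves $E_\mu\Delta$ and does not increase $\chi$. So take $\mu$ to be symmetric.

Draw $z\sim\mu$, and regard each block $z_k$ as a point of a torus. Independently for each $k$, draw shares $(s_{k,j})_{j\in P_k}$ uniformly subject to having sum $z_k$. Let $X_j$ consist of all shares $s_{k,j}$, and let $q_0$ be the law of $X$. Define $(\pi,\pi')$ by adding the shares and clipping each coordinate to $I$. These mechanisms and state spaces do not depend on $\mu$.

A proper subset of the shares of a block is uniform and independent of $z$. Hence $E_{q_0}(\delta_M\mid X_{-M})=E_\mu(\delta_M\mid\mathcal Z_M)$.

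Define $p$ and $p'$ from $q_0$ as in Section A.3. Symmetry makes their normalizing constants equal. On each pattern, the observed data laws have densities between $c$ and $C$ relative to the corresponding margin of $q_0$. Their chi-squared divergence is therefore at most $C\chi(\mu)^2$. For

$$f(x)=\operatorname{sign}\{1/\pi(R=1\mid x)-1/\pi'(R=1\mid x)\},$$

we have $E_pf-E_{p'}f\ge cE_\mu\Delta$.

Choose $\mu$ with $\chi(\mu)\le n^{-1/2}$ and $E_\mu\Delta\ge\omega(n^{-1/2})/2$. The laws of the $n$ records have Kullback–Leibler divergence at most $C$. Every test between them then errs with probability at least $e^{-C}/4$ under one of the two (Tsybakov, 2009, Theorem 2.2). This proves (c).

*Part (a).* If $\omega(\varepsilon)\to0$, then (2) gives identification. Otherwise, weak compactness and lower semicontinuity give a law $\mu$ with $\chi(\mu)=0$ and $E_\mu\Delta>0$. Its realization has equal observed data laws and different target laws. ∎

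### A.5 Proof of Theorem 4

The constants in Lemmas 5 and 6 depend only on $m$, $d$ and lower bounds for $\sigma$, $\ell$ and $1-\bar\sigma$. The same holds below for parts (b) and (c), which gives the stated uniformity.

*Upper bounds.* Let $\chi(\mu)\le\varepsilon$. By (9), it suffices to bound $E_\nu W$. Take $t=0$ in (11), sum over $i$, and use $T(x)\le gx$ in (10). This gives

$$\sum_iE_\nu|w_i|\le g\rho^4\sum_iE_\nu|w_i|+C\varepsilon .$$

Together with $\omega(\varepsilon)\ge c\varepsilon$, this proves (a).

Now let $g\le1$, and put $\Phi(t)=E_\nu(W-t)_+$. Since $T$ is increasing and 1-Lipschitz, (10) and (11) give

$$\Phi(T(t))\le m\rho^4\,\Phi(t)+C\varepsilon .$$

Let $t_0$ be a constant upper bound for $W$, and let $t_{j+1}=T(t_j)$. Then $\Phi(t_0)=0$, and induction gives

$$E_\nu W\le t_j+\Phi(t_j)\le t_j+C(m\rho^4)^j\varepsilon .$$

We have $t_j\le t_0g^j$. Moreover, $1/t_{j+1}\ge1/t_j+c$, so $t_j\le C/(j+1)$. The choice $j=\lfloor\log(1/\varepsilon)/\{2\log(m\rho^4)\}\rfloor$ makes the second term at most $C\sqrt\varepsilon$. The upper bounds in (b) and (c) follow.

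*Lower bounds.* We arrange for each error to be sustained by slightly larger errors in a smaller subpopulation. Put

$$c_1=\frac{\sqrt\rho-1}{4(\sqrt\rho+1)},\qquad C_2=\frac{2(1+2C_1)}{gc_1},$$

and decrease $x_*$ so that $x_*\le gc_1/(4C_1)$. Consider a sequence $0<x_1<\dots<x_{J+1}\le x_*$ with increments

$$y_j=x_{j+1}-x_j=C_2x_j(1-g+x_j).$$

These increments increase with $j$.

Draw a level $j\in\{1,\dots,J\}$ with probability proportional to $\rho^{-j/2}$. Given $j$, let the pairs $(w_i,V_i)$ be independent, each equal to $(x_j,\bar\sigma)$ or $(x_{j+1},\sigma)$ with probability $1/2$.

Condition on $w_i=x_j$ with $2\le j\le J$, and weight by $V_i$. Levels $j$ and $j-1$ then have odds $\sqrt\rho:1$. The weighted mean of $\bar w$ is

$$x_j+\frac{m-1}{2m}\cdot\frac{\sqrt\rho\,y_j-y_{j-1}}{\sqrt\rho+1}\ \ge\ x_j+c_1y_j .$$

The same lower bound holds for $j=1$, where only level one contributes. Using $x_{j+1}^2\le2x_j^2+2x_*y_j$, the weighted mean of $\Gamma$ is at least

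$$g(x_j+c_1y_j)-C_1x_{j+1}^2\ \ge\ gx_j+\tfrac12gc_1y_j-2C_1x_j^2\ \ge\ x_j .$$

Thus $\mathcal B_i\subseteq\{w_i=x_{J+1}\}$. Lemma 6 gives a law $\mu$ with $\chi(\mu)^2\le C\rho^{-J/2}$ and $E_\mu\Delta\ge cx_1$. We can therefore choose $J\le C\log(1/\varepsilon)$ so that $\omega(\varepsilon)\ge cx_1$.

It remains to choose $x_1$ so that the sequence stays below $x_*$.

If $g=1$, take $x_1=\min\{x_*/2,\,1/(4C_2J)\}$. Induction gives $x_j\le2x_1$ for all $j\le J+1$. Hence $\omega(\varepsilon)\ge c/\log(1/\varepsilon)$.

If $g<1$, take

$$x_1=\min(x_*,1-g)\,\{1+2C_2(1-g)\}^{-J}.$$

Induction gives $x_j\le\min(x_*,1-g)$ for all $j\le J+1$. Hence $\omega(\varepsilon)\ge c(1-g)\varepsilon^{C(1-g)}$. ∎
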